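# A cube root law for deterministic quadratic minimization in finite dimensional Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The aim of this paper is to find how far the conjugate gradient methods of Stein (Nonlinear Anal. 63 (2005) e2621–e2628) can be improved for quadratic functions on a Banach space of dimension $n\ge3$. Let the second differential lie between $m\|h\|^2$ and $M\|h\|^2$, with $\kappa=M/m\ge2$, and let the required relative error in the function value be $\varepsilon\le1/2$. We show that, in the worst space of dimension $n$, the best deterministic algorithm needs

$$\min\Big\{n,\ \big(\kappa n\log^2(1/\varepsilon)\big)^{1/3},\ \kappa\log(1/\varepsilon)\Big\}$$

gradient evaluations, up to absolute constants and a factor $(\log n)^{1/3}$. The upper bound is attained by the method of Hestenes and Stiefel (J. Res. Nat. Bur. Standards 49 (1952) 409–436) in an inner product of maximal determinant. The lower bound holds in a strictly convex space built from a tree of nearly orthogonal vectors, even when the algorithm knows the norm.

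*Keywords:* Conjugate gradient methods; Metric gradient; Lower complexity bounds; Preconditioning; Finite dimensional Banach spaces

## 1. Introduction

In 1952, Hestenes and Stiefel [10] showed how to minimize a positive definite quadratic on Euclidean $n$-space with at most $n$ conjugate gradient steps. If the condition number is $\kappa$, their method reaches relative error $\varepsilon$ in $O(\sqrt\kappa L)$ steps, where $L=\log(1/\varepsilon)$. In 1983, Nemirovsky and Yudin [16] showed that, in large dimension, no deterministic method improves on this order. In 1986, Axelsson and Lindskog [1] estimated the gain obtained when only a few eigenvalues are large. In 2005, Stein [17] used the metric gradient of Golomb and Tapia [7] to define conjugate gradient methods in reflexive strictly convex Banach spaces. His convergence theorem rests on the condition

$$m\|h\|^2\le \mathrm d^2F(x)(h,h)\le M\|h\|^2. \tag{1}$$

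In 2015, Guzmán and Nemirovski [9] proved lower bounds for smooth convex minimization over $\ell_p$ balls, using nonquadratic functions. In 2018, d'Aspremont, Guzmán and Jaggi [4] related upper bounds to the regularity of the norm. In 2023, Liu et al. [14] obtained the exponent $1/3$ for Euclidean quadratics whose Hessian has bounded trace. In 2026, Dereziński, Epperly and Meyer [6] proved the Euclidean bound $\sqrt\kappa L$ for randomized methods, and Loginov et al. [15] gave quadratic lower bounds for problems with mismatched geometries.

For quadratics satisfying (1) in an arbitrary norm, with $\kappa=M/m$, the classical estimates place the worst case between $\min\{n,\sqrt\kappa L\}$ and $\min\{n,\kappa L\}$. We close this gap for deterministic algorithms, apart from a cube root of a logarithm. Let $N(n,\kappa,\varepsilon)$ be the number of evaluations needed in the worst space of dimension $n$, as defined in Section 3. For $n\ge3$, $\kappa\ge2$ and $0<\varepsilon\le1/2$, we prove that

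$$\frac{2^{-11}\,U}{(\log n)^{1/3}}\le N(n,\kappa,\varepsilon)\le4U,\qquad U=\min\{n,\ (\kappa nL^2)^{1/3},\ \kappa L\}. \tag{2}$$

The main point is the middle term, which governs the whole range $\sqrt\kappa L\le n\le\kappa^2L$. For example, if $n=\kappa$ and $\varepsilon$ is fixed, the answer is $\kappa^{2/3+o(1)}$, so neither classical estimate is sharp.

The upper bound combines the extremal ellipsoid idea of John [12] with the polynomial argument of [1]. The lower bound is the harder part. The usual Euclidean constructions allow all rotations of one quadratic form. If all these rotations satisfy (1) in the same norm, then the Euclidean condition number of the form is at most $\kappa$, and nothing beyond $\sqrt\kappa L$ can result. We therefore confine the resisting oracle of [16] to small perturbations of the branches of a fixed tree. The barrier argument of Batson, Spielman and Srivastava [2] keeps the perturbations small in the dimension available. The norm is a supremum over branches, in the spirit of the tree space of James [11].

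We write $\|\cdot\|$ for the norm of the Banach space $X$ and of its dual. A metric gradient $\nabla F(x)$ is a vector with $\|\nabla F(x)\|=\|\mathrm dF(x)\|$ and $\mathrm dF(x)(\nabla F(x))=\|\mathrm dF(x)\|^2$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. A symmetric bilinear form $A$ is identified with its matrix, and $A(h)=A(h,h)$. Inequalities between symmetric matrices are inequalities between quadratic forms. Logarithms are natural.

## 2. A conjugate gradient algorithm in finite dimensional Banach spaces

After dividing $F$ by $m$, we may take $m=1$ and $M=\kappa$. Let $\mathcal A(X,\kappa)$ be the set of symmetric forms $A$ such that

$$\|h\|^2\le A(h)\le\kappa\|h\|^2\qquad\text{for all }h\in X.$$

This set is compact and convex. Let $F(x)=\frac12A(x)-f(x)$, with $A\in\mathcal A(X,\kappa)$ and $f\in X^*$.

**Maximal determinant algorithm.**

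(a) Fix a basis of $X$ and choose a form $P$ of largest determinant in $\mathcal A(X,\kappa)$. Write $\nabla_PF=P^{-1}\mathrm dF$.

(b) Start with $i=0$, $x_0=0$ and $p_0=-\nabla_PF(x_0)$.

(c) Stop if $\mathrm dF(x_i)=0$.

(d) Otherwise put
$$x_{i+1}=x_i+a_ip_i,\qquad a_i=-\frac{\mathrm dF(x_i)(p_i)}{A(p_i)}.$$

(e) Put
$$p_{i+1}=-\nabla_PF(x_{i+1})+b_ip_i,\qquad b_i=\frac{P(\nabla_PF(x_{i+1}))}{P(\nabla_PF(x_i))}.$$

(f) Increase $i$ by one and return to (c).

This is the Hestenes–Stiefel method in the inner product $P$. The form $P$ depends only on the norm and on $\kappa$. Since $Ap=\mathrm dF(p)-\mathrm dF(0)$, the first $i$ steps use $i+1$ evaluations of $\mathrm dF$. The same count applies to the algorithms of [17] on quadratics.

## 3. Assumptions

Throughout, $X$ is a real normed space of dimension $n\ge3$. We assume $\kappa\ge2$ and $0<\varepsilon\le1/2$, and put $L=\log(1/\varepsilon)$. The functions $F$ of Section 2 are called *admissible*. If $x^*\neq0$ minimizes $F$, the *relative error* of a point $x$ is

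$$\frac{F(x)-F(x^*)}{F(0)-F(x^*)}.$$

An *algorithm with $N$ evaluations* chooses points $z_1,\dots,z_N$ in turn, receives $F(z_t)$ and $\mathrm dF(z_t)$ after each choice, and returns a point $z_{N+1}$. Each point is an arbitrary deterministic function of the preceding answers. The algorithm knows $X$, its norm, $\kappa$ and $\varepsilon$. All other computation is free, including the computation of metric gradients and preconditioners.

Let $N(X,\kappa,\varepsilon)$ be the least $N$ for which some algorithm guarantees

$$F(z_{N+1})-F(x^*)\le\varepsilon\,(F(0)-F(x^*))$$

for every admissible $F$. Let $N(n,\kappa,\varepsilon)$ be the maximum of this number over all $X$ of dimension $n$.

## 4. Preliminaries

The first lemma gives the upper bound. The rest of the section prepares the lower bound.

**Lemma 4.1.** *If $A\in\mathcal A(X,\kappa)$, then the eigenvalues of $\kappa P^{-1}A$ lie in $[1,\kappa^2]$, and their sum is at most $\kappa n$.*

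**Proof.** Both forms belong to $\mathcal A(X,\kappa)$, so $\kappa^{-1}P\le A\le\kappa P$. The function $\log\det(P+t(A-P))$ on $[0,1]$ is largest at $t=0$. Its derivative there, $\operatorname{tr}(P^{-1}A)-n$, is therefore nonpositive. ∎

Fix an integer $\ell$ with $2\le\ell\le n$ and a real number $r>1$. Put $q=1-1/r$, and define a form on $\mathbb R^\ell$ by

$$T(x)=|x|^2+r(r-1)\sum_{t=1}^{\ell-1}(x_t-x_{t+1})^2+(r-1)(x_1^2+x_\ell^2).$$

Its inverse is a multiple of the matrix of Kac, Murdock and Szegő [13]. For $0\le s\le\ell$, let $\Pi_s$ be the projection onto the first $s$ coordinates.

**Lemma 4.2.** *The following hold.*

(i) $I\le T\le(2r-1)^2I$.

(ii) $(T^{-1})_{st}=q^{|s-t|}/(2r-1)$.

(iii) $(2r-1)x_t^2\le T(x)$ *for all $x$ and $t$.*

(iv) $T(\Pi_sx)\le rT(x)$ *for all $x$ and $s$.*

**Proof.** The matrix $r^{-2}T$ is tridiagonal. Its diagonal is $(1,1+q^2,\dots,1+q^2,1)$, and the adjacent entries are $-q$. Thus the absolute row sums of $T$ are at most $r^2(1+q)^2=(2r-1)^2$. The inequality $T\ge I$ follows from the definition, so (i) holds.

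Multiplying $r^{-2}T$ by the matrix $(q^{|s-t|})$ gives $(1-q^2)I$. Since $r^2(1-q^2)=2r-1$, we obtain (ii). The Cauchy–Schwarz inequality gives $x_t^2\le(T^{-1})_{tt}T(x)$, which is (iii).

Part (iv) is clear for $s=0$ and $s=\ell$. For the other values of $s$, the definition of $T$ and (iii) give

$$T(\Pi_sx)\le T(x)+r(r-1)x_s^2\le\Big(1+\frac{r(r-1)}{2r-1}\Big)T(x)\le rT(x).\qquad∎$$

A *frame* is an $n\times\ell$ matrix $V$ with orthonormal columns $v_1,\dots,v_\ell$. To each frame we attach

$$A_V=rI+V(T-rI)V^{\mathsf T},\qquad F_V(x)=\tfrac12A_V(x)-v_1^{\mathsf T}x.$$

Thus $A_V(h)=T(V^{\mathsf T}h)+r|h-VV^{\mathsf T}h|^2$, and

$$I\le A_V\le(2r-1)^2I. \tag{3}$$

By (3), any two of these forms are within a factor $4r^2$ of each other. The factor is much smaller when the frames nearly agree up to some index and are nearly orthogonal after it.

**Lemma 4.3.** *If $V,W$ are frames and $|V^{\mathsf T}W-\Pi_s|\le\eta$ for some $s$, then*

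$$A_V\le(7r+8r^2\eta^2)A_W.$$

**Proof.** Write $h=Wx+y$ with $W^{\mathsf T}y=0$. Then $A_W(h)=T(x)+r|y|^2$, and

$$V^{\mathsf T}h=\Pi_sx+(V^{\mathsf T}W-\Pi_s)x+V^{\mathsf T}y.$$

By the triangle inequality and Lemma 4.2(i), (iv),

$$T(V^{\mathsf T}h)^{1/2}\le(\sqrt r+2r\eta)\,T(x)^{1/2}+2r|y|.$$

The Cauchy–Schwarz inequality now gives

$$T(V^{\mathsf T}h)\le\big((\sqrt r+2r\eta)^2+4r\big)A_W(h)\le(6r+8r^2\eta^2)A_W(h).$$

The remaining term of $A_V(h)$ is at most $r|h|^2$, which is at most $rA_W(h)$ by (3). ∎

Frames will be built one column at a time. A *selection rule* receives, in turn, subspaces $Z_1\subset\dots\subset Z_\ell$ of $\mathbb R^n$ such that

$$\dim Z_t\le2t-2,\qquad v_1,\dots,v_{t-1}\in Z_t.$$

After receiving $Z_t$, and before receiving $Z_{t+1}$, it returns a unit vector $v_t$ orthogonal to $Z_t$. The vectors returned form a frame. The next lemma is the resisting oracle argument of [16] in this language.

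**Lemma 4.4.** *Fix a selection rule and an algorithm with $\ell-2$ evaluations. There is a frame $V$ produced by the rule such that the relative error of the algorithm on $F_V$ is at least $q^{2(\ell-1)}$.*

**Proof.** Obtain $v_1$ from $Z_1=\{0\}$. When the algorithm names $z_t$, where $1\le t\le\ell-1$, obtain $v_{t+1}$ from

$$Z_{t+1}=\operatorname{span}\{v_1,\dots,v_t,z_1,\dots,z_t\}.$$

Every column $v_s$ with $s>t$ will be orthogonal to $z_t$. Hence $V^{\mathsf T}z_t$ is supported on the first $t$ coordinates. Since $T$ is tridiagonal, $(T-rI)V^{\mathsf T}z_t$ is supported on the first $t+1$ coordinates. It follows that $F_V(z_t)$ and $\mathrm dF_V(z_t)$ are determined by the columns already chosen. For $t\le\ell-2$ we give these answers to the algorithm. They agree with the function $F_V$ obtained at the end.

The minimizer of $F_V$ is $x^*=VT^{-1}e_1$, and

$$F_V(0)-F_V(x^*)=\tfrac12(T^{-1})_{11}=\frac1{2(2r-1)}.$$

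The returned point $z=z_{\ell-1}$ is orthogonal to $v_\ell$. The last coordinate of $V^{\mathsf T}(x^*-z)$ is therefore $q^{\ell-1}/(2r-1)$. By Lemma 4.2(iii),

$$F_V(z)-F_V(x^*)\ge\tfrac12T\big(V^{\mathsf T}(x^*-z)\big)\ge\frac{q^{2(\ell-1)}}{2(2r-1)}.\qquad∎$$

Our objective is now a selection rule for which Lemma 4.3 applies, with small $\eta$, to every pair of possible outcomes. Put

$$\delta=\sqrt{\frac{\ell\log n}{n}}.$$

Consider words of length at most $\ell$ in the letters $1,\dots,n$, and suppose that a vector $g(w)\in\mathbb R^n$ is attached to each nonempty word $w$. For a word $\sigma$ of length $\ell$, let $G_\sigma$ be the matrix with columns

$$g(\sigma_1),\ g(\sigma_1\sigma_2),\ \dots,\ g(\sigma_1\cdots\sigma_\ell).$$

For a word $w$ of length less than $\ell$, possibly empty, let $H_w$ be the matrix with columns $g(w1),\dots,g(wn)$.

**Lemma 4.5.** *If $\delta\le1/20$, the vectors $g(w)$ can be chosen so that, for all $\sigma,\tau,w$,*

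(i) *the singular values of $G_\sigma$ lie in $[1-5\delta,1+5\delta]$;*

(ii) $|G_\sigma^{\mathsf T}G_\tau-\Pi_s|\le12\delta$, *where $s$ is the length of the longest common prefix of $\sigma$ and $\tau$;*

(iii) $|H_w|\le3$.

**Proof.** We use the following estimate [5, Theorem II.13]. Let an $n\times p$ matrix, $p\le n$, have independent centered Gaussian entries of variance $1/n$. For $u>0$, with probability at least $1-2e^{-nu^2/2}$, all its singular values are within $\sqrt{p/n}+u$ of $1$. We combine this with a union bound, as is done for restricted isometries in [3].

Take the $g(w)$ to be independent centered Gaussian vectors with covariance $I/n$. Put $u=\sqrt8\,\delta\le1$, so that each application of the estimate fails with probability at most $2n^{-4\ell}$.

For a pair $\sigma,\tau$, let $G$ have one column $g(w)$ for each distinct nonempty prefix $w$ of $\sigma$ or $\tau$. There are at most $2\ell\le n$ columns. Outside the exceptional event, the singular values of $G$ are within $\sqrt{2\ell/n}+u\le5\delta$ of $1$. The case $\sigma=\tau$ gives (i). Moreover,

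$$|G^{\mathsf T}G-I|\le10\delta+25\delta^2\le12\delta.$$

The matrix $G_\sigma^{\mathsf T}G_\tau-\Pi_s$ is a submatrix of $G^{\mathsf T}G-I$, so (ii) follows. The same estimate, applied to $H_w$, gives $|H_w|\le2+u\le3$.

We have used the estimate at most $n^{2\ell}+n^\ell$ times. The total probability of failure is at most $4n^{-2\ell}<1$. ∎

The next lemma is the upper barrier argument of [2]. We include the proof because our lists of vectors depend on earlier choices.

**Lemma 4.6.** *Let $\alpha>0$. Suppose that finite nonempty lists of vectors in $\mathbb R^p$ are presented in turn, and that the average of $yy^{\mathsf T}$ over each list is at most $\alpha I$. One can choose $y_t$ from the $t$th list, before seeing the next list, so that for every $t$*

$$S_t=\sum_{j=1}^ty_jy_j^{\mathsf T}\le2\alpha(p+t)I.$$

**Proof.** Put $u_t=2\alpha(p+t)$. We maintain the conditions that $u_tI-S_t$ is positive definite and that

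$$\operatorname{tr}(u_tI-S_t)^{-1}\le\frac1{2\alpha}.$$

They hold for $t=0$, where $S_0=0$. Suppose that they hold for $t$, and put

$$R_0=(u_tI-S_t)^{-1},\qquad R=(u_{t+1}I-S_t)^{-1},\qquad\beta=\operatorname{tr}R_0-\operatorname{tr}R.$$

These matrices commute and $R\le R_0$. Hence $\beta=2\alpha\operatorname{tr}(RR_0)\ge2\alpha\operatorname{tr}R^2>0$. The average of

$$y^{\mathsf T}Ry+\beta^{-1}y^{\mathsf T}R^2y$$

over the next list is at most $\alpha\operatorname{tr}R+\alpha\beta^{-1}\operatorname{tr}R^2<\frac12+\frac12$. Choose $y=y_{t+1}$ for which this expression is less than $1$.

Then $y^{\mathsf T}Ry<1$, so $u_{t+1}I-S_{t+1}=R^{-1}-yy^{\mathsf T}$ is positive definite. By the Sherman–Morrison formula, the trace of its inverse is

$$\operatorname{tr}R+\frac{y^{\mathsf T}R^2y}{1-y^{\mathsf T}Ry}\le\operatorname{tr}R+\beta=\operatorname{tr}R_0.\qquad∎$$

**Theorem 4.1.** *If $\delta\le1/20$, there is a selection rule such that any two frames $V,W$ that it can produce satisfy*

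$$|V^{\mathsf T}W-\Pi_s|\le64\delta$$

*for some $s\in\{0,\dots,\ell\}$.*

**Proof.** Fix vectors as in Lemma 4.5. The rule will build a word $\sigma$ one letter at a time.

On receiving $Z_t$, extend the orthonormal basis already chosen for $Z_{t-1}$ to one for $Z_t$, starting from the empty basis of $Z_1=\{0\}$. Let $Q_t$ be the $2\ell\times n$ matrix whose first rows are these basis vectors and whose other rows are zero. Let $w=\sigma_1\cdots\sigma_{t-1}$, and consider the list

$$Q_tg(w1),\ \dots,\ Q_tg(wn).$$

The average of $yy^{\mathsf T}$ over this list is $n^{-1}Q_tH_wH_w^{\mathsf T}Q_t^{\mathsf T}\le(9/n)I$. Choose $\sigma_t$ by Lemma 4.6, with $p=2\ell$ and $\alpha=9/n$. Write

$$g_t=g(w\sigma_t),\qquad y_t=Q_tg_t,\qquad d_t=Q_t^{\mathsf T}y_t.$$

Thus $d_t$ is the orthogonal projection of $g_t$ onto $Z_t$.

The bases are nested, so $d_j=Q_t^{\mathsf T}y_j$ for every $j\le t$. The matrix $D_t$ with columns $d_1,\dots,d_t$ therefore satisfies

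$$|D_t|^2\le\Big|\sum_{j\le t}y_jy_j^{\mathsf T}\Big|\le\frac{18(2\ell+t)}n\le\frac{54\ell}n\le(8\delta)^2. \tag{4}$$

Put $\lambda_t=|g_t-d_t|$. Lemma 4.5(i) and (4) give $|\lambda_t-1|\le13\delta<1$. The rule may therefore return

$$v_t=(g_t-d_t)/\lambda_t,$$

which is a unit vector orthogonal to $Z_t$.

At the end we have $G_\sigma=V\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)+D_\ell$. Consequently

$$|V-G_\sigma|\le13\delta+8\delta=21\delta.$$

Let $W$ be another outcome, with word $\tau$. Since $|W|=1$ and $|G_\sigma|\le5/4$,

$$|V^{\mathsf T}W-G_\sigma^{\mathsf T}G_\tau|\le|V-G_\sigma|+|G_\sigma|\,|W-G_\tau|\le48\delta.$$

Lemma 4.5(ii) completes the proof. ∎

## 5. Convergence of conjugate gradient algorithms and lower bounds

We first record, for comparison, what two of the algorithms of [17] guarantee on quadratics. They take exact steps along the directions $p_0=-\nabla F(x_0)$ and $p_{i+1}=-\nabla F(x_{i+1})+b_ip_i$.

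**Lemma 5.1.** *Let $X$ be strictly convex and $F$ admissible. Started at $0$, the Polak–Ribière and Daniel algorithms of [17] reach relative error $\varepsilon$ within $\lceil\kappa L\rceil$ steps.*

**Proof.** Exact line search gives $\mathrm dF(x_i)(p_i)=-\|\nabla F(x_i)\|^2=-a_iA(p_i)$. Hence the Polak–Ribière coefficient is

$$b_i=\frac{(\mathrm dF(x_{i+1})-\mathrm dF(x_i))(\nabla F(x_{i+1}))}{\|\nabla F(x_i)\|^2}=\frac{A(p_i,\nabla F(x_{i+1}))}{A(p_i)},$$

which is also Daniel's coefficient. Thus $p_{i+1}$ is an $A$-orthogonal projection of $-\nabla F(x_{i+1})$, and $A(p_i)\le\kappa\|\nabla F(x_i)\|^2$ for every $i$. Step $i$ therefore lowers $F$ by at least $\|\nabla F(x_i)\|^2/(2\kappa)$.

The inequality $A(h)\ge\|h\|^2$ gives $F(x_i)-F(x^*)\le\|\nabla F(x_i)\|^2/2$. Each step thus multiplies the error by at most $1-1/\kappa$. ∎

**Lemma 5.2.** *Suppose that $\delta\le1/20$ and $7r+2^{15}r^2\delta^2\le\kappa$. There is a strictly convex norm on $\mathbb R^n$ for which every algorithm with $\ell-2$ evaluations has relative error at least $q^{2(\ell-1)}$ on some admissible function.*

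**Proof.** Let $\mathcal V$ be the set of all frames that the rule of Theorem 4.1 can produce. Define

$$\|h\|^2=\frac1\kappa\sup_{V\in\mathcal V}A_V(h).$$

By (3), this is a norm. It does not depend on any algorithm. If $\|h\|=\|k\|=1$, the parallelogram identity for each $A_V$, together with (3), gives

$$\Big\|\frac{h+k}2\Big\|^2\le1-\frac{|h-k|^2}{4\kappa}.$$

So the norm is strictly convex.

By Theorem 4.1 and Lemma 4.3 with $\eta=64\delta$, we have $A_V\le\kappa A_W$ for all $V,W\in\mathcal V$. Hence

$$\|h\|^2\le A_W(h)\le\kappa\|h\|^2\qquad(W\in\mathcal V).$$

Every $F_W$ with $W\in\mathcal V$ is therefore admissible, and Lemma 4.4 applies. ∎

**Theorem 5.1.** *Under the assumptions of Section 3, the maximal determinant algorithm reaches relative error $\varepsilon$ on every admissible function with at most $4U$ evaluations, where*

$$U=\min\{n,\ (\kappa nL^2)^{1/3},\ \kappa L\}.$$

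**Proof.** Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\kappa P^{-1}A$. We use two standard facts [8, Section 3.1]. First, if $\varphi$ is a polynomial of degree at most $i$ with $\varphi(0)=1$, then the relative error after $i$ steps is at most $\max_k\varphi(\mu_k)^2$. Second, for $K>1$ there is a scaled Chebyshev polynomial $\psi$ of degree $j$ such that $\psi(0)=1$ and

$$|\psi|\le2\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^j\le2e^{-2j/\sqrt K}\qquad\text{on }[1,K].$$

Take $j=\lceil\frac34\sqrt K L\rceil$ and

$$\varphi(\mu)=\psi(\mu)\prod_{\mu_k>K}(1-\mu/\mu_k).$$

The product lies between $0$ and $1$ on $[1,K]$ and vanishes at the larger eigenvalues. Thus $\varphi(\mu_k)^2\le4e^{-3L}\le\varepsilon$ for all $k$. The number of steps needed is at most

$$\#\{k:\mu_k>K\}+\big\lceil\tfrac34\sqrt KL\big\rceil. \tag{5}$$

For $K=\kappa^2$, Lemma 4.1 bounds (5) by $\kappa L+1$. Next put $\Theta=(\kappa nL^2)^{1/3}$. If $\Theta\le n$, take $K=\kappa n/\Theta>1$. At most $\Theta$ eigenvalues exceed $K$, by Lemma 4.1, and $\sqrt KL=\Theta$. So (5) is at most $2\Theta+1$. Finally, the algorithm always terminates within $n$ steps.

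Including the evaluation at $0$, the total is at most $2U+2$. Our assumptions give $U\ge1$, so this is at most $4U$. ∎

**Theorem 5.2.** *Let $n\ge3$, $\kappa\ge2$ and $0<\varepsilon\le1/2$, and put*

$$\Lambda=\min\Big\{n,\ \max\Big(\sqrt\kappa L,\ \Big(\frac{\kappa nL^2}{\log n}\Big)^{1/3}\Big),\ \kappa L\Big\}.$$

*There is a strictly convex space $X$ of dimension $n$, depending on $\kappa$ and $\varepsilon$, such that*

$$N(X,\kappa,\varepsilon)\ge2^{-11}\Lambda.$$

**Proof.** Put $\ell=\lfloor2^{-9}\Lambda\rfloor$. If $\ell\le1$, it is enough to show that one evaluation is necessary. In Euclidean space, the relative errors of a point $x$ for the two functions $\frac12|x|^2\mp x_1$ are $|x\mp e_1|^2$. Their sum is at least $2$, so no point serves for both.

Now let $\ell\ge2$, and put $r=1+2\ell/L$. Since $\log(1/q)\le1/(r-1)=L/(2\ell)$, we have

$$q^{2(\ell-1)}>\varepsilon. \tag{6}$$

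We find a strictly convex space in which $\ell-2$ evaluations do not suffice. This proves the theorem, because $\ell-1\ge(\ell+1)/3\ge2^{-11}\Lambda$.

*Case 1: $\ell\le\sqrt\kappa L/16$.* Then $2r-1\le1+\sqrt\kappa/4\le\sqrt\kappa$. By (3), every $F_V$ is admissible for the Euclidean norm. A selection rule exists because $2\ell-2<n$. Apply Lemma 4.4 and (6).

*Case 2: $\ell>\sqrt\kappa L/16$.* Then $\Lambda\ge2^9\ell>\sqrt\kappa L$. The definition of $\Lambda$ therefore gives

$$\ell\le2^{-9}\kappa L,\qquad\ell^3\le2^{-27}\,\frac{\kappa nL^2}{\log n}.$$

It follows that

$$\delta^2\le2^{-27}\,\frac{\kappa L^2}{\ell^2}<2^{-19}<\frac1{400}.$$

Also $\ell/L>1/16$, so $r\le18\ell/L$. Hence

$$7r+2^{15}r^2\delta^2\le\frac{126}{512}\,\kappa+\frac{324}{4096}\,\kappa<\kappa.$$

Apply Lemma 5.2 and (6). ∎

Since $\Lambda\ge U/(\log n)^{1/3}$, Theorems 5.1 and 5.2 prove (2). They also show in which dimensions the guarantee of Lemma 5.1 can be improved for all norms.

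**Corollary 5.1.** *Under the assumptions of Section 3, the following hold.*

(i) *If $\theta>0$ and $n\le\theta^3\kappa^2L$, then $4\theta\kappa L$ evaluations suffice in every space of dimension $n$.*

(ii) *If $n/\log n\ge\kappa^2L$, then $2^{-11}\kappa L$ evaluations are necessary in some strictly convex space of dimension $n$. In this range the Polak–Ribière and Daniel algorithms are optimal among deterministic algorithms, up to an absolute constant, in the worst case over strictly convex norms and admissible functions.*

**Proof.** In (i) we have $U\le\theta\kappa L$. In (ii) we have $\Lambda=\kappa L$, and Lemma 5.1 supplies the matching upper bound. ∎

## 6. Examples and limitations

Fix $\varepsilon\le1/2$ and $a>0$, and let $n=\lceil\kappa^a\rceil$. By (2),

$$\lim_{\kappa\to\infty}\frac{\log N(n,\kappa,\varepsilon)}{\log\kappa}=\min\Big\{a,\ \frac{1+a}3,\ 1\Big\}.$$

The table compares the resulting orders with the classical estimates. Constants and the factor $(\log n)^{1/3}$ are omitted.

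| Dimension $n$ | Euclidean lower bound | Upper bound $\min\{n,\kappa\}$ | Worst normed space |
|---|---|---|---|
| $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| $\kappa^{3/4}$ | $\kappa^{1/2}$ | $\kappa^{3/4}$ | $\kappa^{7/12}$ |
| $\kappa$ | $\kappa^{1/2}$ | $\kappa$ | $\kappa^{2/3}$ |
| $\kappa^{3/2}$ | $\kappa^{1/2}$ | $\kappa$ | $\kappa^{5/6}$ |
| $\kappa^2$ | $\kappa^{1/2}$ | $\kappa$ | $\kappa$ |

Theorems 5.1 and 5.2 agree up to absolute constants when $n\le\sqrt\kappa L$ and when $n/\log n\ge\kappa^2L$. Between these ranges we have not removed the logarithm, which enters only through the union bound in Lemma 4.5.

The lower bound is proved for deterministic algorithms only, and we do not know whether it holds for randomized algorithms in the same dimensions. The upper bound is proved for quadratic functions only. It counts evaluations and does not include the work of finding $P$.
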